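\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Optimal Aggregation for Time-Driven Federated Learning on IID Quadratics: A Sumset Law and a Parity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In time-driven synchronous federated learning (T-SFL), clients upload their models at a deadline, after different numbers of SGD iterations.
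We ask how much any aggregation rule can extract from these uploads when the clients share a convex quadratic loss, have fixed iteration counts, use one constant learning rate, and see additive gradient noise.
Let $L$ be the smoothness, $D$ the initial distance to the optimum, $\sigma^2$ the noise variance, and $n$ the number of gradients computed in $T$ intervals.
Let $\Lambda_T$ be the total of all distinct integers that are sums of at most $T$ iteration counts.
We prove that every server has worst-case loss $\Omega(LD^2/\Lambda_T+\min\{LD^2,\sigma D/\sqrt n\})$.
For equally large speed classes, and in exact arithmetic, we attain this bound in $4T$ intervals if the counts form an arithmetic progression, or if $T$ or the class size is at least the largest count $H$.
Thus, without noise, slowing one of two equally fast clients by a single iteration \emph{lowers} the minimax loss from order $LD^2/(HT^2)$ to order $LD^2/(HT^3)$ for $4\le T\le H$.
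We also determine, for every set of counts, the order of the best noise-free loss under fixed nonnegative weights. It is governed by how often the counts switch between odd and even.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on devices that may differ widely in computing power \cite{mcmahan}.
If each device must finish the same number of local iterations, the slowest one sets the pace.
Time-driven synchronous FL (T-SFL), studied by Shao \emph{et al.} \cite{shao}, fixes the length of a communication interval instead.
The server then has to combine models that were trained for different numbers of iterations.

Several rules have been designed for this task.
Ferdinand and Draper \cite{anytime} make the weights proportional to the iteration counts, and \emph{FedNova} \cite{fednova} normalizes each update by its count.
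Ref.~\cite{shao} minimizes an upper bound on the loss. For identically distributed (IID) data it obtains weights that increase linearly with the count, and its discriminative model selection (DMS) algorithm also discards slow clients at random.
More recently, \cite{hew} chooses weights on the simplex by minimizing a one-round bound.
The bounds in these works leave open what the best possible rule achieves.

More is known when all clients run $H$ iterations in each of $T$ intervals.
Ref.~\cite{glasgow} gives sharp lower bounds for plain averaging.
With an accelerated server, Khaled \emph{et al.} \cite{khaled} obtain the optimization term $LD^2/(HT^2)$ for smooth convex losses.
On quadratics, \cite{woodworth} reaches $LD^2/(H^2T^2)$ together with the optimal noise term, but it replaces the clients' SGD by an accelerated method.

We study the IID setting in which \cite{shao} derives its weights, restricted to convex quadratics with additive noise and fixed counts.
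There, a slow upload carries information that no fast upload contains, and its value depends on the arithmetic of the counts. Our results are the following.

\begin{itemize}
\item We prove a lower bound for all servers, including nonlinear and randomized ones, and for all constant learning rates. It is expressed through the $T$-fold sumset of the counts.
\item We match both its optimization term and its noise term in $4T$ intervals, without modifying the clients. This needs exact arithmetic, equally large speed classes, and one of three conditions on the profile. For arithmetic progressions it settles the minimax loss up to absolute constants, and improves $LD^2/(HT^2)$ by a factor of up to $H$. On general smooth convex losses, no deterministic server with learning rate at most $2/L$ obtains such a gain.
\item For every profile, we find the order of the best noise-free loss under fixed nonnegative weights. With equally large classes, nonnegative weights of the form in \cite{shao} have loss $\Omega(LD^2/(HT))$, with or without DMS. On random profiles, other nonnegative weights gain a power of $H$ exactly when the density of the counts exceeds $2/3$.
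\end{itemize}

Section~\ref{sec_pre} gives the model and the tools.
Section~\ref{sec_low} states the lower bound, and Section~\ref{sec_alg} develops the algorithm.
Section~\ref{sec_weights} treats nonnegative weights, Section~\ref{sec_ex} works through examples, and Section~\ref{sec_con} lists open questions.
The notation is collected in Table~\ref{tab_not}.

\begin{table}[ht]
\caption{Notation}\label{tab_not}
\centering
\begin{tabular}{l||l}
\hline
$N$, $T$ & Numbers of clients and of intervals\\
$\tau_i$, $\bar\tau$ & Iteration count of client $i$, and the mean count\\
$S$, $H$, $g$ & Set of distinct counts, its maximum, and its greatest common divisor\\
$n=TN\bar\tau$ & Number of gradients computed in $T$ intervals\\
$K_T$, $\Lambda_T$ & Sumset of the counts, and the total of its elements\\
$\|p\|_I$ & Maximum of $|p|$ on the interval $I$\\
$c$, $C$ & Positive absolute constants, which may change from line to line\\
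\hline
\end{tabular}
\end{table}

\section{Preliminary}\label{sec_pre}
\subsection{Time-Driven Synchronous FL}
In each interval, client $i$ receives a vector, runs $\tau_i\ge1$ SGD iterations from it with learning rate $\eta$, and uploads the last iterate.
The counts $\tau_i$ are fixed and known.
The profile is \emph{balanced} if each count in $S$ is held by the same number $M\ge1$ of clients, as in both static cases of \cite{shao}.

\begin{assumption}\label{ass}
All clients have the loss $F(\w)=\frac12(\w-\w^*)^\top A(\w-\w^*)$ on $\mathbb R^d$, where $0\preceq A\preceq LI$ and $\|\w^*\|\le D$.
A stochastic gradient is $\nabla F(\w)+\boldsymbol\xi$. The noise vectors are IID, with mean zero and covariance $\Sigma$ satisfying $\operatorname{tr}\Sigma\le\sigma^2$.
\end{assumption}

With $Z=I-\eta A$, a client with count $k$ that receives $\w$ uploads
\begin{equation}\label{upload}
Z^k\w+(I-Z^k)\w^*-\eta\sum_{j=0}^{k-1}Z^j\boldsymbol\xi_j .
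\end{equation}

\begin{definition}
A \emph{server} knows $L,D,\sigma,d,T$ and the counts, and fixes $\eta>0$ in advance.
The vectors it sends and its output $\hat\w$ are arbitrary measurable functions of the earlier uploads and its own randomness.
It is a \emph{broadcast server} if in each interval all clients receive the same vector.
Its \emph{risk} is the supremum of $\E F(\hat\w)$ over all $d$ and all instances in Assumption~\ref{ass}.
\end{definition}

\subsection{Polynomial Methods}
Combining gradient iterates through polynomials goes back to Chebyshev semi-iteration \cite{golub}, which already gives $O(LD^2/(H^2T^2))$ when $S=\{1,\dots,H\}$ and $\sigma=0$.
Lower bounds for matrix-vector algorithms are reduced to polynomial problems in \cite{nemirovski} and, for randomized algorithms, in \cite{chewi}. Our reduction adapts this idea.

In T-SFL only some powers of $Z$ are available, which leads to M\"untz polynomials \cite{book}.
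We use the following extension of Newman's inequality \cite{newman}, due to Benko, Erd\'elyi and Szabados \cite{bes}.
If $K$ is a finite nonempty set of positive integers, $p\in\spn\{1,z^k:k\in K\}$ and $0<a<1$, then
\begin{equation}\label{bes}
\|zp'(z)\|_{[a,1]}\le\Big(11\sum_{k\in K}k+\frac{128(|K|+1)^2}{\ln(1/a)}\Big)\|p\|_{[a,1]} .
\end{equation}
Letting $a\to0$ gives Newman's inequality on $[0,1]$.
We also use Markov's inequality $\|p'\|_{[0,1]}\le2(\deg p)^2\|p\|_{[0,1]}$.
The contour integral in Appendix~\ref{app_up} modifies Newman's extremal construction, and the Blaschke products in Appendices~\ref{app_coef} and~\ref{app_par} are a standard device of this theory.

\section{Limits of Arbitrary Aggregation}\label{sec_low}
Passing a vector through clients with counts $k$ and $k'$ multiplies it by $Z^{k+k'}$. This suggests the following quantity.

\begin{definition}
Let $K_T$ be the set of sums of between $1$ and $T$ elements of $S$, with repetition allowed. Put
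\begin{equation}
\Lambda_T=\sum_{k\in K_T}k,\qquad
\Delta_T=\frac{LD^2}{\Lambda_T}+\min\Big\{LD^2,\frac{\sigma D}{\sqrt n}\Big\}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm_low}
Under Assumption~\ref{ass}, for every profile and every $T\ge1$, every server that uses $T$ intervals has risk at least $c\Delta_T$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_low}.
\end{IEEEproof}

The theorem covers server momentum, signed or data-dependent weights, robust aggregators and client selection.
It also covers learning rates at which the local iterations diverge.
The first term of $\Delta_T$ depends only on the set $S$, so adding clients with an existing count does not reduce it.

\section{Sumset Aggregation Algorithm}\label{sec_alg}
We first construct the algorithm and then bound its risk. Finally, we show that the gain does not extend to general convex losses.

\subsection{Algorithm Design}
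Polynomials that exploit all of $K_T$ can have very large coefficients, and using them as aggregation weights would amplify the noise.
We therefore separate estimation from computation.

For estimation, the server broadcasts $\boldsymbol0$. By \eqref{upload}, the average upload is an unbiased estimate of $(I-P(Z))\w^*$, where $P(z)=\frac1N\sum_iz^{\tau_i}$.
For computation, the server sends $\beta\bu$ and divides the upload by $\beta$. This returns $Z^k\bu$ with an error of order $1/\beta$, so a large $\beta$ suppresses the noise.
It remains to invert $I-P(Z)$ approximately, using only the available powers and keeping the variance small.

\begin{lemma}\label{lem_inv}
Let $a=(T+1)H$. There is $v\in\spn\{z^k:k\in K_T\}$ such that, for all $z\in[0,1]$,
\begin{equation}\label{inv}
(1-z)\big[z^a-(1-P(z))v(z)\big]^2\le\frac{144}{\Lambda_T},\qquad
(1-P(z))\,v(z)^2\le\frac{C\Lambda_T}{\bar\tau}.
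\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_up}.
\end{IEEEproof}

\begin{algorithm}[ht]
\caption{Sumset Aggregation}\label{alg}
\KwData{$L$, $D$, $\sigma$, $T$ and the counts}
If $\sigma>LD\sqrt n$, output $\boldsymbol0$. Otherwise set $\eta=\min\{1/L,\,D\sqrt n/(\sigma\Lambda_T)\}$\;
Broadcast $\boldsymbol0$ for $T$ intervals. Let $\bb$ be the mean of all uploads, and $\bb_H$ the mean of those with count $H$\;
Using scaled messages, compute $h(Z)\bb_H$ in $T$ intervals, where $h(z)=\sum_{j=0}^Tz^{jH}$\;
Using scaled messages, compute $v(Z)\bb$ in $2T$ intervals, as scheduled in Appendix~\ref{app_up}\;
\KwResult{$\hat\w=h(Z)\bb_H+v(Z)\bb$}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm_up}
Let Assumption~\ref{ass} hold and let the profile be balanced. Suppose that (a) $S$ is an arithmetic progression, or (b) $T\ge H/g$, or (c) $M\ge H$.
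Then Algorithm~\ref{alg}, run in exact arithmetic with a sufficiently large scale $\beta$, uses at most $4T$ intervals and has risk at most $C\Delta_T$.
In cases (a) and (b) it is a broadcast server.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_up}.
\end{IEEEproof}

Case (a) includes every balanced profile with one or two speeds. In this case the factor $4$ can be absorbed into the constants.

\begin{corollary}\label{cor_ap}
For a balanced profile whose counts form an arithmetic progression, and for $T\ge4$, the minimax risk after $T$ intervals is within absolute constant factors of
\begin{equation}\label{ap}
\frac{LD^2}{HT^2\min\{1+(|S|-1)T,\;H/g\}}+\min\Big\{LD^2,\frac{\sigma D}{\sqrt n}\Big\}.
\end{equation}
A broadcast server attains this order.
\end{corollary}
\begin{IEEEproof}
We show that $\Lambda_T$ has the order of the first denominator. This is clear if $|S|=1$.
Otherwise write $S=\{H-i\ell:0\le i\le m\}$, so that $g=\gcd(H,\ell)$.
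The sums of exactly $j$ counts are $jH-i\ell$ with $0\le i\le jm$.
All elements of $K_T$ are multiples of $g$ and are at most $TH$. Hence $|K_T|\le T\min\{1+mT,H/g\}$, which gives the upper estimate.

The numbers $jH-i\ell$ with $0\le i<\min\{1+jm,H/g\}$ are distinct over all pairs $(j,i)$.
For each $j$ they form a positive progression with largest term $jH$, so their mean is at least $jH/2$.
Summing over $T/2\le j\le T$ gives the lower estimate.
Now apply Theorem~\ref{thm_low} with $T$ and Theorem~\ref{thm_up} with $\lfloor T/4\rfloor$.
\end{IEEEproof}

\subsection{General Convex Losses}
The next bound adapts the chain construction of \cite{ws}. It matches the noise-free rate of \cite{khaled}, which the fastest clients attain on their own.

\begin{proposition}\label{prop}
Let the common loss range over all convex $L$-smooth functions with a minimizer of norm at most $D$, and let $\sigma=0$.
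For every profile, every deterministic server with $\eta\le2/L$ has worst-case excess loss at least $LD^2/(32H(T+1)^2)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app_conv}.
\end{IEEEproof}

\section{Optimal Nonnegative Weights}\label{sec_weights}
We return to Assumption~\ref{ass} and to the form of aggregation used in \cite{shao}.
An \emph{averaging rule} starts at $\boldsymbol0$, broadcasts the global model, and replaces it by a convex combination of the uploads. It outputs the last global model.
Its weights are fixed, or are redrawn IID in each interval independently of the data. Its learning rate is any $\eta>0$.

\begin{definition}
For a finite set $J$ of positive integers, let $R_k(J)=\exp\big(2\sum_{j\in J,\,j>k}1/j\big)$.
Let $J_S$ be the set of counts whose predecessor in $S$ exists and has the opposite parity. Put
\begin{equation}
\Psi(S)=\max_{k\in S}\;k\,R_k(J_S).
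\end{equation}
\end{definition}

Since $R_H(J_S)=1$ and $R_k(J_S)\le(H/k)^2$, we have $H\le\Psi(S)\le H^2$.

\begin{theorem}\label{thm_par}
For every profile and every $T\ge1$, each averaging rule has risk at least $cLD^2/(T\Psi(S))$.
If $\sigma=0$, some fixed weights and learning rate, both independent of $T$, have risk at most $eLD^2/(T\Psi(S))$.
\end{theorem}

\begin{corollary}\label{cor_dms}
If the clients with count $H$ have expected total weight at least $2^{-H}$, then the averaging rule has risk at least $cLD^2/(HT)$.
\end{corollary}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app_par}.
\end{IEEEproof}

Parity enters because, at a large learning rate, odd and even counts end on opposite sides of the optimum. Their errors can then cancel under positive weights.

In \cite{shao} the fastest clients receive the largest weights and are never filtered. On a balanced profile their total weight is therefore at least $1/|S|\ge2^{-H}$.
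Whenever those weights are nonnegative, Corollary~\ref{cor_dms} applies to them, with or without DMS.

\section{Examples}\label{sec_ex}
\subsection{Structured Profiles}
Table~\ref{tab_ex} evaluates the results on four balanced profiles.
The first two rows show that slowing half of the clients by one iteration improves the minimax risk by a factor of order $\min\{T,H\}$.
The last two rows show that deleting the even counts costs averaging rules a factor of order $H$, but costs the best server only a constant.

\begin{table}[ht]
\caption{Order of $LD^2/\text{risk}$ for $\sigma=0$ and $T\ge4$ (larger is better)}\label{tab_ex}
\centering
\begin{tabular}{lccc}
\hline
Counts $S$ & Rules in Corollary~\ref{cor_dms} & Best averaging rule & Best server\\
\hline
$\{H\}$ & at most $HT$ & $HT$ & $HT^2$\\
$\{H-1,H\}$ & at most $HT$ & $HT$ & $HT^2\min\{T,H\}$\\
$\{1,2,\dots,H\}$ & at most $HT$ & $H^2T$ & $H^2T^2$\\
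$\{1,3,\dots,H\}$, $H$ odd & at most $HT$ & $HT$ & $H^2T^2$\\
\hline
\end{tabular}
\end{table}

Less regular profiles give higher powers of $T$. As long as different multisets of at most $T$ counts have different sums,
$\Lambda_T=\binom{T+|S|}{|S|+1}\sum_{k\in S}k$.
In that range, each additional speed contributes one more power of $T$.

\subsection{Random Profiles}
\begin{corollary}
Mark each positive integer independently with probability $q\in(0,1]$, and let $S_X$ be the set of marked integers up to $X$. Almost surely,
\begin{equation}
\lim_{X\to\infty}\frac{\ln\Psi(S_X)}{\ln X}=\max\Big\{1,\frac{2q}{2-q}\Big\}.
\end{equation}
The limit exceeds $1$ exactly when $q>2/3$.
\end{corollary}
\begin{IEEEproof}
The gaps between marked integers are IID geometric with mean $1/q$, and each is odd with probability $1/(2-q)$.
By the strong law of large numbers, the parity switches have density $\alpha=q/(2-q)$.
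Partial summation gives $\ln(kR_k(J_{S_X}))=\ln k+2\alpha\ln(X/k)+o(\ln X)$, uniformly in $k\le X$.
The main term is affine in $\ln k$. It remains to note that $\min S_X$ is eventually constant and that $\max S_X\sim X$.
\end{IEEEproof}

\section{Conclusion}\label{sec_con}
We have bounded what any server can achieve in T-SFL on IID quadratics with fixed counts, and matched the bound under the conditions of Theorem~\ref{thm_up}.
We have also found the optimal noise-free order for averaging rules on every profile.
The constructions establish limits and are not intended for deployment. Algorithm~\ref{alg} relies on large messages, exact arithmetic and additive noise, and the weights in Theorem~\ref{thm_par} may cancel very large local iterates.

Three questions remain.
First, the minimax risk is open for unbalanced profiles, and for irregular profiles when both $M$ and $T$ are small.
Second, Theorem~\ref{thm_par} does not cover planned schedules of time-varying weights, for which we only have Theorem~\ref{thm_low}.
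Third, we do not know how much of the gain survives non-IID data or finite precision.

\appendices

\section{A Coefficient Bound}\label{app_coef}
The following lemma handles large learning rates in both Theorem~\ref{thm_low} and Theorem~\ref{thm_par}.

\begin{lemma}\label{lem_coef}
There is an absolute constant $C_0\ge1$ with the following property.
Let $Q(y)=\sum_{k\ge0}c_ky^k$ be a real polynomial. Let $J$ be a finite set of positive integers such that the numbers $(-1)^{|J\cap[1,k]|}c_k$ are all nonnegative or all nonpositive.
Then, for $0<\delta\le1/2$ and $k\ge1$,
\[
|c_k|\le C_0^k\,R_k(J)^{k+\delta}\,\|y^\delta Q(y)\|_{[0,1]}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\beta_j=j+\delta-\frac12$. The rational function
\[
\Phi(\zeta)=\frac1{(1+\zeta)^2}\prod_{j\in J}\frac{\beta_j-\zeta}{\beta_j+\zeta}
\]
is the Laplace transform of an exponentially decaying function $\phi$ on $[0,\infty)$.
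We have $\Phi(\ii\omega)=(1+\ii\omega)^{-2}e^{-\ii\vartheta(\omega)}$, where $\vartheta(\omega)=2\sum_{j\in J}\arctan(\omega/\beta_j)$. With $s_0=\vartheta'(0)$,
\[
|\vartheta'(\omega)-s_0|=\sum_{j\in J}\frac{2\omega^2}{\beta_j(\beta_j^2+\omega^2)}\le|\omega|\sum_{j\ge1}\big(j-\tfrac12\big)^{-2}\le5|\omega|.
\]
So $e^{\ii s_0\omega}\Phi(\ii\omega)$ and its derivative both have modulus at most $7(1+\omega^2)^{-1/2}$.
Plancherel's theorem gives $\int(1+(s-s_0)^2)\phi(s)^2\,ds\le C$, and Cauchy--Schwarz gives $\int|\phi|\le C$. Consequently,
\[
\Big|\sum_kc_k\Phi(k+\delta)\Big|=\Big|\int_0^\infty e^{-\delta s}Q(e^{-s})\phi(s)\,ds\Big|\le C\|y^\delta Q\|_{[0,1]}.
\]
The sign of $\Phi(k+\delta)$ is $(-1)^{|J\cap[1,k]|}$. Hence the sum has no cancellation, and each term obeys the same bound.

It remains to bound $1/|\Phi(a)|=(1+a)^2\prod_{j\in J}(\beta_j+a)/|j-k-\frac12|$, where $a=k+\delta$.
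Each factor is at least $1$. Those with $j\le2k$ therefore contribute at most the product over all $1\le j\le2k$, which is at most $(4k)^{2k}/(k!\,2^{-k})^2\le(8e)^{2k}$.
For $j>2k$, the logarithm of the factor is at most
\[
\frac{2a}{j-k-\frac12}\le\frac{2a}j+\frac{2a(2k+1)}{j^2}.
\]
These factors contribute at most $R_k(J)^ae^{3a}$, and the lemma follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm_low}}\label{app_low}
Write $\gamma=\eta L$, $\Lambda=\Lambda_T$ and $\nu=|K_T|$. Since $\Lambda\ge\nu(\nu+1)/2$, we have $(\nu+1)^2\le4\Lambda$. Define
\[
\mathcal P=\big\{p\in\spn\{1,z^k:k\in K_T\}:p(1)=1\big\},\qquad
\epsilon(p)=\max_{0\le x\le1}x\,p(1-\gamma x)^2 .
\]

\emph{Step 1: $\epsilon(p)\ge c/\Lambda$ for all $p\in\mathcal P$.}
Suppose that $\|Q'\|_I\le B\|Q\|_I$ on $I=[1-b,1]$, where $2Bb\ge1$. Then
\begin{equation}\label{obs}
|Q(z)|\ge|Q(1)|/2\quad\text{for some }z\in I\text{ with }1-z\ge1/(2B).
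\end{equation}
Indeed, take the smaller of $1-1/(2B)$ and a maximizer of $|Q|$ on $I$.

For $b=\min\{\gamma,1\}/2$, inequality \eqref{bes} lets us take $Q=p$ and $B=1046\Lambda/b$.
This gives $\epsilon(p)\ge c/(\Lambda\max\{1,\gamma\})$, which suffices if $\gamma\le1+64C_0$.

Now let $r=\gamma-1>64C_0$. We may assume $\epsilon(p)\le1/\Lambda$. Write $p(z)=\sum_k\rho_kz^k$.
For $y\in[0,1]$, the point $z=-ry$ corresponds to $x=(1+ry)/(1+r)\ge y$. Hence $|y^{1/2}p(-ry)|\le\Lambda^{-1/2}$.
Apply Lemma~\ref{lem_coef} to $p(-ry)$ with $\delta=1/2$. For $J\subseteq K_T$ we take the indices at which the sequence of nonzero coefficients changes sign.
Since $R_k(J)\le(1+\nu/k)^2$ and $1+\nu\le2\sqrt\Lambda$,
\begin{equation}\label{rho}
|\rho_k|\le2\big(C_0(1+\nu/k)^2/r\big)^k\qquad(k\ge1).
\end{equation}
Put $\kappa=8\nu\sqrt{C_0/r}$. For $k>\kappa$, \eqref{rho} gives $|\rho_k|\le2\cdot16^{-k}$.
Let $p_1$ be the part of $p$ of degree at most $\kappa$. Then $\|p-p_1\|_{[0,1]}\le2/15$ and $p_1(1)\ge13/15$.

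If $\kappa\ge1$, Markov's inequality and \eqref{obs} give $z\in[0,1]$ with $1-z\ge1/(4\kappa^2)$ and $|p_1(z)|\ge13/30$.
There $|p(z)|\ge3/10$, and $x=(1-z)/\gamma\ge1/(512C_0\nu^2)$.

If $\kappa<1$, then $p_1$ is constant. Take $y=1/(64C_0\nu^2)$ and $z=-ry$.
By \eqref{rho}, $|\rho_kz^k|\le2\cdot16^{-k}$ for all $k\ge1$. So $|p(z)|\ge11/15$, while $x\ge y$.

In both cases $\epsilon(p)\ge c/\nu^2\ge c/\Lambda$.

\emph{Step 2: a hard spectrum.}
The function $\epsilon$ is convex and coercive on the $\nu$-dimensional affine space $\mathcal P$, so it attains its minimum $\epsilon^*$.
At a minimizer, zero lies in the convex hull of the gradients of the active functions $p\mapsto xp(1-\gamma x)^2$.
By Carath\'eodory's theorem and convexity, there are points $x_0,\dots,x_\nu\in[0,1]$ and a probability vector $(\omega_l)$ such that
\begin{equation}\label{dual}
\sum_l\omega_lx_l\,p(1-\gamma x_l)^2\ge\epsilon^*\qquad\text{for all }p\in\mathcal P.
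\end{equation}
Let $q=NT+1$. Take $\mathbb R^d$ to be the orthogonal sum of $\nu+1$ blocks, each of dimension $2q(\nu+1)$. This dimension does not depend on $\eta$.
Let $\tilde A$ equal $Lx_lI$ on block $l$. Choose a unit vector $\boldsymbol e_l$ in block $l$, and put $\tilde\w=D\sum_l\sqrt{\omega_l}\,\boldsymbol e_l$ and $\tilde Z=I-\eta\tilde A$.
The instance is $A=O\tilde AO^\top$ and $\w^*=O\tilde\w$, without noise, where $O$ is a uniformly random orthogonal matrix.

\emph{Step 3: reduction of an arbitrary server to $\mathcal P$.}
We sample $O$ gradually. At each moment it has been fixed on a subspace $W$, initially $\{\boldsymbol0\}$, and given the past it is uniform among its orthogonal extensions.

When the server produces a message or its output $\w$, let $\w_\perp$ be the component orthogonal to $OW$.
Then $O^\top\w_\perp$ is uniform on a sphere in $W^\perp$. We realize it as a multiple of the projection onto $W^\perp$ of a fresh standard Gaussian vector, and add $O^\top\w$ to $W$.
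After all $N$ messages $\w_i$ of an interval have been treated, we add to $W$ the rotated uploads
\[
\tilde Z^{\tau_i}O^\top\w_i+(I-\tilde Z^{\tau_i})\tilde\w ,
\]
and sample $O$ on the enlarged space. This determines the uploads that the server sees.

The messages and the output use $q$ independent Gaussian vectors. Let $G$ be the span of their projections onto the blocks. It is invariant under $\tilde Z$.
Put $V_0=\{\boldsymbol0\}$ and $V_t=\spn\{(I-\tilde Z^k)\tilde\w:k\in K_t\}$.
If $W\subseteq V_{t-1}+G$ before interval $t$, then each $O^\top\w_i$ lies in $V_{t-1}+G$.
The identity $z^\tau(1-z^k)=(1-z^{k+\tau})-(1-z^\tau)$ then shows that $W\subseteq V_t+G$ after the interval.
Hence $O^\top\hat\w\in V_T+G$. Equivalently,
\[
O^\top(\hat\w-\w^*)\in-p(\tilde Z)\tilde\w+G\qquad\text{for some random }p\in\mathcal P.
\]

Let $\alpha_l$ be the squared norm of the projection of $\boldsymbol e_l$ onto $G$.
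Within each block, $G$ is a uniformly random subspace of dimension $q$, so $\E\sum_l\alpha_l=1/2$.
Projecting orthogonally to $G$ in each block and using \eqref{dual}, we obtain
\[
F(\hat\w)\ge\frac{LD^2}2\sum_l(1-\alpha_l)\,\omega_lx_l\,p(1-\gamma x_l)^2\ge\frac{LD^2}2\Big(1-\sum_l\alpha_l\Big)\epsilon^*.
\]
Thus $\E F(\hat\w)\ge LD^2\epsilon^*/4\ge cLD^2/\Lambda$, and the same holds for some fixed $O$.

\emph{Step 4: the noise term.}
We use the standard two-point argument. Take $d=1$, $\w^*=\pm D$, curvature $\lambda=\min\{L,\sigma/(2D\sqrt n)\}$, and Gaussian noise of variance $\sigma^2>0$.
The output is a function of the server's randomness and of $n$ IID variables with law $\mathcal N(\mp\lambda D,\sigma^2)$.
The two joint laws have relative entropy at most $1/2$, hence total variation distance at most $1/2$.
For one of the two instances, $|\hat\w-\w^*|\ge D$ with probability at least $1/4$. So the risk is at least $\lambda D^2/8$.
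Together with Step 3, this proves the theorem.

\section{Proofs of Lemma~\ref{lem_inv} and Theorem~\ref{thm_up}}\label{app_up}
Write $K=K_T$, $\Lambda=\Lambda_T$ and $\mathcal M=\spn\{z^k:k\in K\}$.

\subsection{Proof of Lemma~\ref{lem_inv}}
Put $z=e^{-s}$. By continuity it suffices to treat $0<s<\infty$.

\emph{Step 1: approximating one missing power.}
Let $B(\zeta)=\prod_{k\in K}\frac{\zeta-k}{\zeta+k}$. For $x>TH=\max K$, define
\[
E_x(s)=\frac1{2\pi\ii}\oint_{|\zeta-x|=x}\frac{B(x)}{B(\zeta)}\,\frac{\zeta^2}{x^2}\,\frac{e^{-\zeta s}}{\zeta-x}\,d\zeta .
\]
The poles are $x$ and the points of $K$. They are simple and lie inside the circle. The residue theorem gives $z^x-E_x(s)\in\mathcal M$.

Let $\varphi(y)=\ln\frac{1+y}{1-y}$. At nonzero points of the circle, $\operatorname{Re}(1/\zeta)=1/(2x)$, and therefore $|\zeta+k|/|\zeta-k|\le e^{\varphi(k/(2x))}$.
Also $B(x)=\exp(-\sum_k\varphi(k/x))$. Since $\varphi'\ge2$ on $[0,1)$, we have $\varphi(y)-\varphi(y/2)\ge y$. It follows that $|B(x)/B(\zeta)|\le e^{-\Lambda/x}$ on the circle.

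Parametrize $\zeta=x(1-e^{\ii\theta})$ with $|\theta|\le\pi$. Then $|\zeta|\le x|\theta|$ and $\operatorname{Re}\zeta\ge2x\theta^2/\pi^2$. Hence
\begin{equation}\label{Ex}
|E_x(s)|\le\frac{e^{-\Lambda/x}}{2\pi}\int_{\mathbb R}\theta^2e^{-2xs\theta^2/\pi^2}d\theta\le2s^{-3/2}\psi(x),
\qquad\psi(x)=x^{-3/2}e^{-\Lambda/x}.
\end{equation}

\emph{Step 2: summing the approximations.}
Expand $1/(1-P(z))=\sum_{j\ge0}U_jz^j$. Here $U_j$ is the expected number of visits to $j$ by a random walk that starts at $0$ and draws its steps uniformly from $\tau_1,\dots,\tau_N$.
By Wald's identity, the expected number of steps needed to advance by at least $H$ is at most $2H/\bar\tau$.
So any $H$ consecutive values of $U_j$ sum to at most $2H/\bar\tau$.

The function $\psi$ is unimodal on $(0,\infty)$, with integral $\sqrt{\pi/\Lambda}$ and maximum at most $\frac12\Lambda^{-3/2}$.
On an interval of length $H$, its supremum is at most its mean plus its variation. Since $H\le\Lambda$,
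\begin{equation}\label{sum}
\sum_{j\ge0}U_j\psi(a+j)\le\frac{2H}{\bar\tau}\Big(\frac1H\sqrt{\frac\pi\Lambda}+\Lambda^{-3/2}\Big)\le\frac6{\bar\tau\sqrt\Lambda}.
\end{equation}
Define $v(z)=\sum_{j\ge0}U_j\big(z^{a+j}-E_{a+j}(s)\big)$.
The series converges pointwise, and its terms lie in the finite-dimensional space $\mathcal M$. Hence $v\in\mathcal M$.
Using $1-P(z)\le\bar\tau s$ together with \eqref{Ex} and \eqref{sum}, we get
\begin{equation}\label{res}
|z^a-(1-P(z))v(z)|=(1-P(z))\Big|\sum_jU_jE_{a+j}(s)\Big|\le\frac{12}{\sqrt{\Lambda s}}.
\end{equation}
Since $1-z\le s$, this is the first bound in \eqref{inv}.

\emph{Step 3: the size of $v$.}
Let $s_1=1/(22\Lambda)$. For $s\ge s_1$, \eqref{res} gives $(1-P)|v|\le58$. Moreover $1-P\ge\bar\tau s_1/2$, because $Hs_1\le1$.
On this range, both $|v|$ and $(1-P)v^2$ are therefore at most $C\Lambda/\bar\tau$.

By Newman's inequality, $v(e^{-s})$ varies by at most $\frac12\|v\|_{[0,1]}$ over $0\le s\le s_1$. Hence $\|v\|_{[0,1]}\le C\Lambda/\bar\tau$.
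For $s<s_1$ we have $1-P\le\bar\tau s_1$, so the second bound in \eqref{inv} holds there too.

\subsection{Proof of Theorem~\ref{thm_up}}
The output $\boldsymbol0$ has loss at most $LD^2/2$, so assume $\sigma\le LD\sqrt n$. Since $\eta\le1/L$, the spectrum of $Z$ lies in $[0,1]$.
In Steps 1 and 2 we suppose that, in lines 3 and 4, a client with count $k$ returns $Z^k\bu$ exactly.

\emph{Step 1: the schedule.}
Line 3 takes $T$ broadcasts. For line 4 we use the baby-step giant-step idea of \cite{ps}.
It suffices to find $k_0\in S$ and a set $Y$ such that $K\subseteq Y+\{0,k_0,\dots,Tk_0\}$ and all vectors $Z^y\bb$, $y\in Y$, can be obtained in $T$ intervals.
Then $v(Z)\bb=\sum_{j=0}^TZ^{jk_0}\bu_j$ with known vectors $\bu_j$, and Horner's rule takes $T$ further broadcasts.

In case (a), take $k_0=\min S$ and $Y=\{0\}\cup\{jH+k:0\le j<T,\ k\in S\}$. The vectors are obtained by broadcasting $Z^{jH}\bb$ for $j=0,\dots,T-1$.
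In a sum of counts, two summands in the interior of the progression can be moved apart, keeping their total, until one reaches an end.
So every element of $K$ has a representation with at most one interior summand, which gives the inclusion.

In case (b), take $k_0=H$. For each residue modulo $H$ attained by a sum of counts, put the least such sum in $Y$, allowing the empty sum.
Then $|Y|\le H/g\le T$. Removing a summand from a member of $Y$ leaves a member of $Y$, so each nonzero member costs one broadcast.

In case (c), take $k_0=H$, and let $Y$ consist of the least element of $K$ in each residue class that meets $K$.
Each of these at most $H$ numbers is a sum of at most $T$ counts. Since $M\ge H$, the corresponding chains of clients can run in parallel.

\emph{Step 2: bias and variance.}
We have $\E\bb=(I-P(Z))\w^*$, $\E\bb_H=(I-Z^H)\w^*$ and $h(z)(1-z^H)=1-z^a$. Therefore
\[
\w^*-\E\hat\w=\big[Z^a-(I-P(Z))v(Z)\big]\w^* .
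\]
Since $\eta A=I-Z$, Lemma~\ref{lem_inv} gives $F(\E\hat\w)\le72D^2/(\eta\Lambda)$.

For $z\in[0,1]$ we have $(1-z)\sum_{j<k}z^{2j}\le1-z^k$. By \eqref{upload} and the independence of the noise vectors,
\begin{align*}
\E\|A^{1/2}v(Z)(\bb-\E\bb)\|^2
&=\frac{\eta^2}{N^2T}\operatorname{tr}\Big(\Sigma Av(Z)^2\sum_i\sum_{j<\tau_i}Z^{2j}\Big)
\le\frac{\eta\sigma^2}{NT}\|(1-P)v^2\|_{[0,1]}\le\frac{C\eta\sigma^2\Lambda}n,\\
\E\|A^{1/2}h(Z)(\bb_H-\E\bb_H)\|^2
&\le\frac{\eta\sigma^2}{MT}\|(1-z^H)h^2\|_{[0,1]}\le\frac{\eta\sigma^2(T+1)}{MT}\le\frac{2\eta\sigma^2\Lambda}n .
\end{align*}
The last step uses $\Lambda\ge T\sum_{k\in S}k=n/M$. This holds because the numbers $jH+k$, with $0\le j<T$ and $k\in S$, are distinct elements of $K$.
By the triangle inequality in $L^2$ and the choice of $\eta$,
\[
\E F(\hat\w)\le C\Big(\frac{D^2}{\eta\Lambda}+\frac{\eta\sigma^2\Lambda}n\Big)\le C\Big(\frac{LD^2}\Lambda+\frac{\sigma D}{\sqrt n}\Big).
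\]

\emph{Step 3: inexact products.}
By \eqref{upload}, a scaled message returns $Z^k\bu$ with a root mean square error of at most $(D+\eta H\sigma)/\beta$, whatever $\bu$ is.
Lines 3 and 4 consist of finitely many such products and linear combinations with fixed coefficients, and $\|Z\|\le1$.
The output therefore differs from the exact one by $O(1/\beta)$ in root mean square, uniformly over instances and dimensions.
For large $\beta$ the bound of Step 2 persists, with a larger absolute constant.

\section{Proofs of Theorem~\ref{thm_par} and Corollary~\ref{cor_dms}}\label{app_par}
Write $\gamma=\eta L$, $R_k=R_k(J_S)$ and $\Psi=\Psi(S)$. Let $\rho_k$ be the expected total weight of the clients with count $k$. Put
\[
p(z)=\sum_{k\in S}\rho_kz^k,\qquad\mu=\sum_{k\in S}k\rho_k,\qquad\epsilon=\max_{0\le x\le1}x\,p(1-\gamma x)^{2T}.
\]
On a noise-free scalar instance with curvature $Lx$, each interval multiplies the error by an independent factor with mean $p(1-\gamma x)$.
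By Jensen's inequality, the risk is at least $LD^2\epsilon/2$. For fixed weights and $\sigma=0$, diagonalizing $A$ shows that it equals $LD^2\epsilon/2$.

\subsection{Lower Bounds}
For $z\in(0,1]$, Jensen's inequality gives $p(z)\ge z^\mu$. Taking $x=\min\{1,1/(4T\gamma\mu)\}$, we obtain
\begin{equation}\label{slope}
\epsilon\ge\tfrac12\min\{1,1/(4T\gamma\mu)\}.
\end{equation}
Since $\mu\le H\le\Psi$, this proves both lower bounds when $\gamma\le2$.

Let $r=\gamma-1>1$ and $\delta=1/(2T)$. As in Appendix~\ref{app_low}, $|y^\delta p(-ry)|\le\epsilon^\delta$ on $[0,1]$.
For $k\in S$ we have $(-1)^{|J_S\cap[1,k]|}=(-1)^{k-\min S}$. So Lemma~\ref{lem_coef} applies to $p(-ry)$ with $J=J_S$, and gives
\begin{equation}\label{wt}
\rho_k\le(C_0R_k/r)^k(\epsilon R_k)^\delta\qquad(k\in S).
\end{equation}

For the theorem we may assume $\epsilon\le1/\Psi$, so that $\epsilon R_k\le1$.
If $r\le2C_0R_k$, then $rk\rho_k\le2C_0\Psi\rho_k$. Otherwise \eqref{wt} gives $rk\rho_k\le C_0\Psi2^{1-k}$.
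Summing over $k$ yields $\gamma\mu\le2r\mu\le8C_0\Psi$, and \eqref{slope} gives $\epsilon\ge c/(T\Psi)$.

For the corollary we may assume $\epsilon\le1$. Since $R_H=1$ and $\rho_H\ge2^{-H}$, \eqref{wt} forces $r\le2C_0$.
Then \eqref{slope} gives $\epsilon\ge c/(HT)$.

\subsection{Upper Bound}
Let $m\in S$ attain $\Psi=mR_m$. Put $k_0=m$, and let $k_1<\dots<k_\ell$ be the elements of $J_S$ above $m$. The parities of $k_0,\dots,k_\ell$ alternate.
We will use the bound $(1-z)z^{2mT}\le1/(2mT)$ on $[0,1]$.
If $\ell=0$, then $\Psi=m$, and this bound proves the claim with $p(z)=z^m$ and $\gamma=1$.

Let $\ell\ge1$ and $a_j=k_j+\frac12$. The maximality of $m$ gives $k_1/m\le e^{2/k_1}\le e$, and so $a_1/a_0\le e$. Consider the partial fraction expansion
\[
\frac{2\sqrt{a_0a_1}}{(\zeta+a_0)(\zeta+a_1)}\prod_{j=2}^\ell\frac{a_j-\zeta}{a_j+\zeta}=\sum_{j=0}^\ell\frac{(-1)^jb_j}{\zeta+a_j}.
\]
The numerator is positive at every pole, so all $b_j$ are positive.
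By Cauchy--Schwarz, the modulus of the left side has integral at most $2\pi$ along the imaginary axis. Fourier inversion then gives
\begin{equation}\label{one}
\Big|\sum_j(-1)^jb_jy^{a_j}\Big|\le1\qquad(0\le y\le1).
\end{equation}
Put $r=R_m/(4e)$. Since $2\sum_{j\ge1}1/a_j\ge\ln R_m-\sum_{j\ge1}k_j^{-2}\ge\ln(4r)$,
\[
b_0=\frac{2\sqrt{a_0a_1}}{a_0+a_1}\prod_{j=1}^\ell\frac{a_j+a_0}{a_j-a_0}\ge\frac12\exp\Big(2a_0\sum_{j\ge1}\frac1{a_j}\Big)\ge\frac12(4r)^{m+1/2}.
\]
Choose
\[
\gamma=1+r,\qquad\rho_{k_j}=\frac{b_jr^{-k_j}}{\Gamma},\qquad\Gamma=\sum_jb_jr^{-k_j}\ge4^m\sqrt r ,
\]
and give weight zero to all other counts.

Because the parities alternate, \eqref{one} gives $|z|p(z)^2\le r/\Gamma^2\le16^{-m}$ on $[-r,0]$. Also $|p(z)|\le|z|^m$ for $|z|\le1$.
Use the first bound when $|z|>1/2$ and the second when $|z|\le1/2$. On $[-r,0]$ this gives $p^2\le4^{-m}$ and $(1-z)p^2\le\frac32\,4^{-m}$.
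Hence $(1-z)p^{2T}\le\frac32\,4^{-mT}\le1/(2mT)$ on $[-r,0]$. The bound $1/(2mT)$ also holds on $[0,1]$, where $p\le z^m$.
Thus $\epsilon\le1/(2\gamma mT)\le2e/(T\Psi)$, as required.

\section{Proof of Proposition~\ref{prop}}\label{app_conv}
Put $x_0=D/\sqrt{T+1}$ and $b=x_0/(2T+2)$.
Let $\chi$ be the even convex function with $\chi(0)=0$ and $\chi'(t)=\min\{\max\{t-b,0\},b\}$ for $t\ge0$.
For orthonormal vectors $\bu_1,\dots,\bu_{T+1}$ in dimension $NT+T+2$, define
\[
F(\w)=\frac L{4H}\sum_{j=0}^T\chi(x_j-x_{j+1}),\qquad x_j=\langle\bu_j,\w\rangle\quad(j\ge1).
\]
This function is convex and $L$-smooth. It attains its minimum $0$ at $x_0\sum_j\bu_j$, which has norm $D$.

One local iteration changes each $x_j$ by at most $b/H$.
Suppose that a client starts with $x_j=0$ for all $j\ge t$. Then $|x_t|\le b$ throughout the interval, so the coordinates beyond $t$ stay zero. Its upload is therefore determined by its starting point and $\bu_1,\dots,\bu_t$.

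We can thus choose the vectors in order. Take $\bu_t$ orthogonal to its predecessors and to all messages of intervals $1,\dots,t$. Take $\bu_{T+1}$ orthogonal to its predecessors, to all messages and to the output.
At the output $x_{T+1}=0$, so Jensen's inequality gives
\[
F(\hat\w)\ge\frac{L(T+1)}{4H}\,\chi(2b)=\frac{LD^2}{32H(T+1)^2}.
\]

\end{document}
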